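# Parallel Rank-1 Deflation: Tight Round Complexity and Global Convergence without Contraction or Spectral Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel deflation fits a rank-$r$ model with $r$ workers, each refining one rank-1 component against the residual left by its predecessors. Su, Liao and Kyrillidis [1] prove that it converges if the singular values are distinct and the rank-1 subroutine contracts by a factor $F<1$. To reach accuracy $\epsilon$, their bound requires $\Omega((r^3+r\log(1/\epsilon))/(1-F))$ rounds. Under the same hypotheses, we determine the worst-case number of rounds up to an absolute constant, for every data matrix. It is linear in $r$ up to logarithms, and the term $\log(1/\epsilon)$ carries no factor of $r$. We then remove both hypotheses for the alternating least squares (ALS) subroutine. With any number of inner sweeps, and from almost every initialization, the algorithm converges exponentially to a global optimum, even when singular values repeat. For distinct singular values we identify the exact rate of every worker. With enough inner sweeps we also prove a high-probability bound that holds from each worker's first active round.

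## 1 Introduction

Low-Rank Adaptation (LoRA) [2] fine-tunes a pretrained layer by adding a low-rank matrix to its weights. Building that matrix from rank-1 components lets the rank grow during training. The AdaPaD method of Su, Liao and Kyrillidis [1] trains the components concurrently. In each round, worker $k$ subtracts the most recent estimates of workers $1,\dots,k-1$ from the response and improves its own fit to what remains.

The main theorem of [1] analyzes this scheme for bilinear regression, and it leaves two questions open.

The first concerns speed. If every subroutine call contracts by $F$, the proved rate of worker $k$ is only $1-(1-F)/k$, after a warm-up of $\Omega(k^3/(1-F))$ rounds. This does not certify any gain over fitting the components one after another.

The second concerns the hypotheses. Contraction is assumed along the whole trajectory, but ALS has no uniform contraction factor near a saddle point. A worker that first trains on a wrong target might be steered toward such a point.

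**Key insight: connectedness over the complex numbers.** Once its predecessors converge, an ALS worker fails only on the zero sets of certain analytic functions of the initialization. Over the reals, the initializations on which the predecessors succeed form a disconnected set, so one of these functions could vanish on a whole component. We therefore run the same formulas on complex vectors. The corresponding set is then connected, and one successful initialization shows that almost every initialization succeeds. The true singular vectors provide that initialization.

**Contributions.**

- **C1. Tight round complexity** (Theorems 1 and 2). Under the hypotheses of [1], every worker converges at asymptotic rate at most $F$. We give upper and lower bounds on the number of rounds that differ by a factor of $30$ on every instance.
- **C2. Global convergence without those hypotheses** (Theorem 3). With ALS, the algorithm needs no contraction assumption, spectral gap or projection. The rate of worker $k$ is controlled by the two singular values adjacent to $\sigma_k$. When the singular values are distinct, this rate is exact.
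- **C3. No warm-up** (Theorem 4). If each round uses $\widetilde O(1/\gamma)$ ALS sweeps, where $\gamma$ is the smallest relative gap, worker $k$ converges geometrically from round $k$. This behavior was observed numerically in [1].

**Related work.**

*Deflation-based methods.* Deflation goes back to Hotelling [3]. Error propagation in its sequential form is studied in [4, 5], and gap-free guarantees for sequential projection deflation appear in [6, 7]. EigenGame [8] assigns components to separate workers. The closest results to ours are [1, Theorem 1] and its precursor for PCA [9, Theorem 2]. Both assume contraction and distinct spectral values, and both have the rate recurrence recalled in Remark 1. We take from them the separation of solver error from target error.

*Triangular iterations.* Gao, Li and Lu [10] prove almost-everywhere convergence of a triangularized gradient method for symmetric eigenproblems. Their step size is exponentially small in the number of components. They use the stable manifold argument of [11], for which they verify that the update has an invertible Jacobian. An ALS update instead multiplies by a deflated matrix, which is singular at the solution.

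*Classical ingredients.* ALS is a form of power iteration; see [12]. The rates in Theorem 3 are those of orthogonal iteration [13], which orthogonalizes all vectors at every step, whereas parallel deflation never orthogonalizes. The entrywise decay of the QR algorithm [13] suggested the weights in Appendix C.4. Lemma 7 is a curvature argument in the style of [14], and Lemma 8 is a simple case of discrete Levinson theory [15].

## 2 Background and Problem Setup

**Low-Rank Regression.** Given $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{m\times n}$, the task is to minimize
$$\Big\|Y-\sum_{k\le r}b_ka_k^\top X\Big\|_F^2 \quad\text{over } a_k\in\mathbb R^d,\ b_k\in\mathbb R^m.$$
Let the rows of $O$ be an orthonormal basis of the row space of $X$. Put $H=YO^\top$, and represent a component $ba^\top X$ by $Z=ba^\top XO^\top$. This preserves Frobenius distances between components, and
$$\Big\|Y-\sum_kb_ka_k^\top X\Big\|_F^2=\Big\|H-\sum_kZ_k\Big\|_F^2+\|Y-HO\|_F^2 .$$
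So the task is rank-$r$ approximation of $H$.

Write $H=\sum_i\sigma_iu_iv_i^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, and set $\sigma_i=0$ for all $i>\operatorname{rank}H$. Throughout, $r\le\operatorname{rank}H$. In the noiseless model $Y=W^\star X$, the $\sigma_i$ are the singular values of $Y$. We allow arbitrary $Y$.

**Ideal Rank-1 Fit and Errors.** Worker $k$ holds $Z_{k,\ell}$ after round $\ell$. Its ideal component, clean target, actual target and error are
$$Z_k^\star=\sigma_ku_kv_k^\top,\qquad H_k^\star=H-\sum_{j<k}Z_j^\star,\qquad H_{k,\ell}=H-\sum_{j<k}Z_{j,\ell-1},\qquad G_{k,\ell}=\|Z_{k,\ell}-Z_k^\star\|_F .$$
The quantity $G_{k,\ell}$ is the total error of [1]. We write $\bar Z_{k,\ell}$ for a best rank-1 approximation of $H_{k,\ell}$. An unsubscripted norm is the Euclidean or spectral norm.

### 2.1 Assumptions

The following are the hypotheses of [1]. Each theorem states which ones it uses.

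**Assumption 1 (Contraction).** There are $F_k\in(0,1)$ such that, for all $\ell\ge k$, the subroutine output $\widetilde Z_{k,\ell}$ satisfies
$$\|\widetilde Z_{k,\ell}-\bar Z_{k,\ell}\|_F\le F_k\|Z_{k,\ell-1}-\bar Z_{k,\ell}\|_F .$$

**Assumption 2 (Spectral Gap).** $\gamma_k:=1-\sigma_{k+1}/\sigma_k>0$ for every $k\le r$.

The analysis in [1] also projects the iterates onto a ball of finite radius $Q\ge2\sigma_1$. None of our upper bounds needs this projection.

## 3 The Algorithm

We study Algorithm 1 of [1].

> **Parallel rank-1 deflation.** Fix $Q\in[\sigma_1,\infty]$ and initial components $Z_{k,0}$. In round $\ell=1,2,\dots$, workers $k>\ell$ keep their components. All workers $k\le\ell$ do the following in parallel.
>
> 1. Form $H_{k,\ell}$ from the components of round $\ell-1$.
> 2. Run a rank-1 subroutine on $H_{k,\ell}$, warm-started from the current factors, to obtain $\widetilde Z_{k,\ell}$.
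> 3. Project $\widetilde Z_{k,\ell}$ onto the Frobenius ball of radius $Q$, and broadcast the result as $Z_{k,\ell}$.

**Parallel ALS.** This is the case in which the subroutine is $T$ sweeps of ALS (Appendix A) and $Q=\infty$, the radius that [1] uses in practice. ALS inverts $XX^\top$, so $X$ has full row rank whenever we discuss it.

## 4 Theoretical Guarantees

**Scope.** As in [1], the results concern bilinear regression in exact arithmetic. Proofs are in Appendix C.

**Main Convergence Result.** We begin with an arbitrary contracting subroutine.

**Theorem 1 (Convergence at the rate of the subroutine).** *Suppose Assumptions 1 and 2 hold. Fix $k\le r$, and let $F=\max_{j\le k}F_j$ and $R=\max_{j\le k}G_{j,0}$. For every $\theta\in(F,1]$ and every $\ell\ge k-1$,*
$$\sum_{j\le k}G_{j,\ell}\ \le\ R\,\theta^{\ell-k+1}\prod_{j=2}^k\frac{5}{\gamma_j(1-F/\theta)} .\tag{1}$$
*In particular, $G_{k,\ell}=O(\ell^{k-1}F^\ell)$ as $\ell\to\infty$.*

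The resulting number of rounds is optimal under these hypotheses. Call a run *$F$-admissible* if it starts from $Z_{k,0}=0$ and all subroutine outputs have rank at most one and satisfy Assumption 1 with $F_k=F$. Let $L^\star(\epsilon)$ be the least $L$ such that every $F$-admissible run has $\sum_{k\le r}G_{k,\ell}\le\epsilon$ for all $\ell\ge L$.

**Theorem 2 (Tight round complexity).** *Let $H$ be any matrix satisfying Assumption 2. Let $F\in(0,1)$, $Q\in[2\sigma_1,\infty]$ and $0<\epsilon<\sigma_r$. Then $\Lambda/15\le L^\star(\epsilon)\le2\Lambda$, where*
$$\Lambda=r+\frac1{\log(1/F)}\left(\log\frac{\sigma_1}{\epsilon}+\sum_{j=2}^r\log\frac{10}{\gamma_j(1-F)}\right).$$

**Remark 1 (Comparison with [1]).** The rates in [1] are $m_1=F_1$ and $m_k=\max\{F_k,\frac1k+\frac{k-1}km_{k-1}\}$, so $m_k\ge\max_{j\le k}F_j$. If all $F_k$ equal $F$, then $1-m_k=(1-F)/k$. The warm-up rounds of [1] then satisfy
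$$s_{k+1}-s_k\ge\frac{(k+1)m_k}{1-m_k}\ge\frac{k^2-1}{1-F},$$
which gives the cubic cost quoted above.

Sequential deflation with fixed budgets needs at least $\log(\sigma_k/\epsilon)/\log(1/F)$ calls for each $k$ in the worst case. By Theorem 1, parallel deflation needs $(1+o(1))\log(1/\epsilon)/\log(1/F)$ rounds in total. The speedup therefore reaches the full factor $r$ as $\epsilon\to0$.

**Convergence without Contraction or Gaps.** ALS does not satisfy Assumption 1 uniformly over initializations. For example, take $X=I$, $H=\operatorname{diag}(1,\frac12)$ and $a_{1,0}=(\tau,1)$. As $\tau\to0$, both $Z_{1,1}$ and $Z_{1,2}$ tend to $Z_2^\star$, so $G_{1,2}/G_{1,1}\to1$. The next theorem uses neither assumption for convergence. Define
$$q_k=\max_{i:\ \sigma_i\ne\sigma_k}\ \frac{\min\{\sigma_i,\sigma_k\}}{\max\{\sigma_i,\sigma_k\}}\ <1 .$$

**Theorem 3 (Global convergence of parallel ALS).** *Let $Y$ and $T\ge1$ be arbitrary. For Lebesgue-almost every $(a_{1,0},\dots,a_{r,0})$, parallel ALS is well defined in all rounds and has the following properties.*

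1. *There is a singular value decomposition of $H$ such that $Z_{k,\ell}\to Z_k^\star$ for all $k\le r$. The limit is thus a global minimizer.*
2. *For that decomposition, $\limsup_\ell G_{k,\ell}^{1/\ell}\le q_k^{2T}$.*
3. *If Assumption 2 holds, the rate is exact. With $\sigma_0=\infty$,*
$$\lim_{\ell\to\infty}G_{k,\ell}^{1/\ell}=\max\Big\{\frac{\sigma_k}{\sigma_{k-1}},\frac{\sigma_{k+1}}{\sigma_k}\Big\}^{2T}.$$

A worker can therefore converge faster than its predecessors. For instance, a near tie between $\sigma_1$ and $\sigma_2$ has no effect on the rate of worker $4$. The rates $m_k$, by contrast, increase with $k$.

Theorem 3 is asymptotic. For larger $T$ there is an explicit bound at every round.

**Theorem 4 (No warm-up).** *Suppose Assumption 2 holds. Let $\gamma=\min_{k\le r}\gamma_k$ and $\kappa=\sigma_1/\sigma_r$, and let $\kappa_X$ be the condition number of $X$. Draw each $a_{k,0}$ from $\mathcal N(0,I_d)$, let $\delta\in(0,1)$, and suppose*
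$$T\ge\frac2\gamma\log\frac{2\cdot10^5\,\kappa^3\kappa_X\,r\sqrt d}{\gamma\delta}.$$
*With probability at least $1-\delta$, parallel ALS satisfies*
$$G_{k,\ell}\le40\,\sigma_1\,e^{-\gamma T(\ell-k+1)/2}\qquad\text{for all }k\le r\text{ and }\ell\ge k .$$

**Self-Correction.** As noted in [1], the triangle inequality gives
$$\|H_{k,\ell}-H_k^\star\|_F\le\sum_{j<k}G_{j,\ell-1}.\tag{2}$$
Each of our upper bounds therefore controls the targets as well. The table compares the guarantees when $F_k=F$, with logarithmic factors omitted from the warm-up column.

| Result | Assumptions | Rate of worker $k$ | Warm-up of worker $r$ |
|---|---|---|---|
| [1, Theorem 1] | 1, 2, projection | $1-(1-F)/k$ | $r^3/(1-F)$ |
| Theorems 1 and 2 | 1, 2 | $F$ | $r+r/\log(1/F)$, tight |
| Theorem 3 (ALS, any $T$) | none | $q_k^{2T}$ | not quantified |
| Theorem 4 (ALS, large $T$) | 2 | $e^{-\gamma T/2}$ | none after activation |

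**Estimation Bounds.** Theorem 3 applies to noisy responses as it stands. Parallel ALS thus attains the standard error bound of reduced-rank regression [16], without the gap and small-noise conditions imposed in [1].

**Corollary 5 (Noisy estimation).** *Let $Y=W^\star X+\mathcal E$, where $\operatorname{rank}W^\star\le r\le\min\{m,d\}$ and $\mathcal E$ has independent $\mathcal N(0,\varsigma^2)$ entries with $\varsigma>0$. Run parallel ALS from an independent Gaussian initialization. With probability at least $1-\delta$, for all $L$,*
$$\Big\|W^\star-\sum_kb_{k,L}a_{k,L}^\top\Big\|_F\le\frac{\sum_kG_{k,L}+2\varsigma\sqrt{2r}\,\big(\sqrt m+\sqrt d+\sqrt{2\log(1/\delta)}\big)}{\sigma_{\min}(X)},$$
*and $\sum_kG_{k,L}\to0$ exponentially.*

## 5 Discussion and Conclusion

Theorems 1 and 2 settle, up to a constant, how many rounds the contraction hypothesis can guarantee. Theorem 3 shows that ALS needs neither that hypothesis nor a gap. It also shows that deflating with estimates one round old gives the same asymptotic rates as exact orthogonalization.

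**Limitations and future work.** For small $T$ we do not bound the length of the transient in Theorem 3, and a polynomial high-probability bound remains open. The lower bound concerns worst-case contracting subroutines. It is not a lower bound for ALS or for other SVD algorithms. We do not treat nonlinear losses, or the advance learning and rank discovery mechanisms of [1], and we report no experiments.

## References

[1] B. Su, F. Liao, A. Kyrillidis. AdaPaD: Adaptive parallel deflation for PEFT with self-correcting rank discovery. arXiv:2605.10741, 2026.

[2] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[3] H. Hotelling. Analysis of a complex of statistical variables into principal components. J. Educ. Psychol., 1933.

[4] F. Liao, J. L. Kim, C. Barnum, A. Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. ICML, 2024.

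[5] M. A. Vandchali, F. Liao, A. Kyrillidis. One rank at a time: Cascading error dynamics in sequential learning. arXiv:2505.22602, 2025.

[6] Z. Allen-Zhu, Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. NeurIPS, 2016.

[7] A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia, K. Tian. Black-box $k$-to-1-PCA reductions: Theory and applications. COLT, 2024.

[8] I. Gemp, B. McWilliams, C. Vernade, T. Graepel. EigenGame: PCA as a Nash equilibrium. ICLR, 2021.

[9] F. Liao, W. Su, A. Kyrillidis. Provable model-parallel distributed principal component analysis with parallel deflation. CPAL, PMLR 280, 2025.

[10] W. Gao, Y. Li, B. Lu. Global convergence of triangularized orthogonalization-free method. arXiv:2110.06212, 2021.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.

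[12] A. Szlam, A. Tulloch, M. Tygert. Accurate principal component analysis via a few iterations of alternating least squares. arXiv:1603.01765, 2016.

[13] G. H. Golub, C. F. Van Loan. *Matrix Computations*, 4th ed., 2013.

[14] V. Q. Vu, J. Lei. Minimax sparse principal subspace estimation in high dimensions. Ann. Statist., 2013.

[15] Z. Benzaid, D. A. Lutz. Asymptotic representation of solutions of perturbed systems of linear difference equations. Stud. Appl. Math., 1987.

[16] F. Bunea, Y. She, M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. Ann. Statist., 2011.

[17] R. C. Gunning, H. Rossi. *Analytic Functions of Several Complex Variables*, 1965.

[18] B. S. Mityagin. The zero set of a real analytic function. Math. Notes, 2020.

[19] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

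## Appendix A. The Rank-1 Subroutine

Let $Y_{k,\ell}=Y-\sum_{j<k}b_{j,\ell-1}a_{j,\ell-1}^\top X$. One ALS sweep, as specified in [1], is
$$b\leftarrow\frac{Y_{k,\ell}X^\top a}{a^\top XX^\top a},\qquad a\leftarrow\frac{(XX^\top)^{-1}XY_{k,\ell}^\top b}{\|b\|^2}.$$
Take $S=(XX^\top)^{1/2}$, $O=S^{-1}X$ and $g_k=Sa_{k,0}$. Starting from $x_{k,k-1}=g_k$, define for $\ell\ge k$, with $A_\ell=H_{k,\ell}/\sigma_k$,
$$y_{k,\ell}=A_\ell(A_\ell^\top A_\ell)^{T-1}x_{k,\ell-1},\qquad x_{k,\ell}=A_\ell^\top y_{k,\ell},\qquad Z_{k,\ell}=\sigma_k\frac{y_{k,\ell}x_{k,\ell}^\top}{y_{k,\ell}^\top y_{k,\ell}}.\tag{3}$$
A superscript $T$ always denotes a power, and $\top$ denotes a transpose.

**Lemma 6 (Unnormalized ALS).** *If every $y_{k,\ell}$ is nonzero, parallel ALS is well defined and produces the matrices $Z_{k,\ell}$ of (3).*

*Proof.* In the variable $x=Sa$, a sweep reads $b\leftarrow H_{k,\ell}x/\|x\|^2$ and $x\leftarrow H_{k,\ell}^\top b/\|b\|^2$. By induction, after $T$ sweeps $b$ and $x$ are nonzero scalar multiples of $y_{k,\ell}$ and $x_{k,\ell}$. A zero denominator along the way would force $y_{k,\ell}=0$. The output $bx^\top=bb^\top H_{k,\ell}/\|b\|^2$ does not depend on the scale of $b$. ∎

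## Appendix B. Background Results

Let $U\subset\mathbb C^p$ be open and connected.

**(B1)** A locally uniform limit of holomorphic functions on $U$ is holomorphic [17].

**(B2)** Let $V\subsetneq U$ coincide, near each point of $U$, with the zero set of a holomorphic function. Then $U\setminus V$ is open and connected [17].

**(B3)** If $f\not\equiv0$ is holomorphic on $U$, its zeros in $U\cap\mathbb R^p$ have Lebesgue measure zero in $\mathbb R^p$. Indeed, $f$ cannot vanish on a real ball, because its Taylor series at the center would then vanish. A nonzero real-analytic function on a ball has a null zero set [18].

**(B4)** An $m\times d$ standard Gaussian matrix has spectral norm at most $\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ [19].

## Appendix C. Complete Proofs

### C.1 Supporting Lemmas

The first lemma holds for perturbations of any size. This is why Theorem 1 needs no separate warm-up argument.

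**Lemma 7 (Global mismatch bound).** *Let $\gamma_k>0$, and let $\bar Z$ be a best rank-1 approximation of $H_k^\star+E$. Then $\|\bar Z-Z_k^\star\|_F\le2\|E\|_F/\gamma_k$.*

*Proof.* Put $\Delta=\bar Z-Z_k^\star$. Optimality gives $\|H_{k+1}^\star+E-\Delta\|_F\le\|H_{k+1}^\star+E\|_F$, that is,
$$\|\Delta\|_F^2\le2\langle H_{k+1}^\star,\Delta\rangle+2\langle E,\Delta\rangle .$$
Write $\bar Z=s\,uv^\top$ with $s\ge0$ and unit vectors $u,v$. Let $\alpha,\beta\in[0,\pi]$ be their angles with $u_k,v_k$. Since $u_k^\top H_{k+1}^\star=0$ and $H_{k+1}^\star v_k=0$,
$$\langle H_{k+1}^\star,\Delta\rangle\le s\,\sigma_{k+1}\sin\alpha\sin\beta .$$
On the other hand,
$$\|\Delta\|_F^2=s^2+\sigma_k^2-2s\sigma_k\cos\alpha\cos\beta\ge2s\sigma_k(1-\cos\alpha\cos\beta)\ge2s\sigma_k\sin\alpha\sin\beta .$$
Hence $2\langle H_{k+1}^\star,\Delta\rangle\le(1-\gamma_k)\|\Delta\|_F^2$, and so $\gamma_k\|\Delta\|_F^2\le2\|E\|_F\|\Delta\|_F$. ∎

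**Lemma 8 (Perturbed matrix products).** *Let $N,N_t,\Pi$ be complex square matrices and let $q\in(0,1)$. Suppose $\|\Pi\|\le C$, $\|N^t-\Pi\|\le Cq^t$ for $t\ge0$, and $\|N_t-N\|\le Cq^t$ for $t\ge1$. If $z_t=N_tz_{t-1}$, there is $w\in\operatorname{range}\Pi$ with $\|z_t-w\|\le C'(t+1)q^t\|z_0\|$, where $C'$ depends only on $C$ and $q$.*

*Proof.* With $\Delta_s=N_s-N$ we have $z_t=N^tz_0+\sum_{s=1}^tN^{t-s}\Delta_sz_{s-1}$. Since $\|N^t\|\le2C$, the discrete Gronwall inequality gives $\|z_t\|\le2Ce^{2C^2/(1-q)}\|z_0\|$. Set $w=\Pi(z_0+\sum_{s\ge1}\Delta_sz_{s-1})$. Then
$$z_t-w=(N^t-\Pi)z_0+\sum_{s\le t}(N^{t-s}-\Pi)\Delta_sz_{s-1}-\Pi\sum_{s>t}\Delta_sz_{s-1},$$
and each of the three terms obeys the stated bound. ∎

### C.2 Proof of Theorem 1

The ball of radius $Q$ contains $Z_j^\star$, so projection does not increase the distance to $Z_j^\star$. Assumption 1 and two triangle inequalities give, for $j\le k$ and $\ell\ge j$,
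$$G_{j,\ell}\le FG_{j,\ell-1}+(1+F)\|\bar Z_{j,\ell}-Z_j^\star\|_F .$$
The same inequality holds if Assumption 1 is imposed after the projection. By Lemma 7 and (2),
$$G_{j,\ell}\le FG_{j,\ell-1}+\frac4{\gamma_j}\sum_{i<j}G_{i,\ell-1}.\tag{4}$$

Put $c_j=4/(\gamma_j(1-F/\theta))\ge4$, $K_1=R$ and $K_j=(1+c_j)K_{j-1}$. We claim that $\sum_{i\le j}G_{i,\ell}\le K_j\theta^{\ell-j+1}$ for $\ell\ge j-1$.

*Base case.* By (4), $G_{1,\ell}\le RF^\ell$.

*Inductive step.* We show $G_{j,\ell}\le c_jK_{j-1}\theta^{\ell-j+1}$ by induction on $\ell$. It holds at $\ell=j-1$, since $G_{j,j-1}=G_{j,0}\le R$. For $\ell\ge j$, (4) gives
$$G_{j,\ell}\le\Big(\frac F\theta c_j+\frac4{\gamma_j}\Big)K_{j-1}\theta^{\ell-j+1}=c_jK_{j-1}\theta^{\ell-j+1}.$$
Adding the bound $K_{j-1}\theta^{\ell-j+2}$ for the predecessors proves the claim.

Since $1+c_j\le5c_j/4$, we obtain (1). For the last assertion, take $\theta=F\ell/(\ell-1)$, which is allowed once $\ell\ge1/(1-F)$. ∎

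### C.3 Proof of Theorem 2

Write $\lambda=\log(1/F)$ and $L^\star=L^\star(\epsilon)$.

**Upper bound.** Apply (1) with $R=\sigma_1$ and $\theta=\sqrt F$, and use $1-\sqrt F\ge(1-F)/2$. The total error is at most $\epsilon$ once $\ell\ge r-1+2(\Lambda-r)$. Hence $L^\star\le2\Lambda$.

**Lower bound.** We construct several admissible runs. Unless stated otherwise, an active worker returns an exact best fit, which is always admissible. All outputs tracked below have Frobenius norm at most $\sqrt2\sigma_1$, so the projection does not alter them. Once workers $1,\dots,k-1$ all hold their ideal components, they keep them, and worker $k$ has target $H_k^\star$ in every later round.

*Step 1 (Activation and accuracy).* Since $G_{r,r-1}=\sigma_r>\epsilon$, we have $L^\star\ge r$. The run with $Z_{1,\ell}=(1-F^\ell)Z_1^\star$ gives $L^\star\ge\lambda^{-1}\log(\sigma_1/\epsilon)$.

*Step 2 (Small gaps).* We construct times $t_k\ge k-1$ at which workers $j<k$ hold $Z_j^\star$, while $Z_{k,t_k}$ has one of three forms:

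- (a) $0$, with $t_k=k-1$;
- (b) $\pm Z_j^\star$ for some $j<k$;
- (c) $(\eta u_{k-1}+\sigma_{k+1}u_{k+1})v_{k+1}^\top$ with $0<\eta<\sigma_k$.

Each form is orthogonal to $Z_k^\star$, so $G_{k,t_k}\ge\sigma_k$. In cases (b) and (c) worker $k$ has already been active, so $t_k\ge k$. We start from $t_1=0$.

Given $t_k$ with $k<r$, let $p_k$ be the number of integers $i\ge1$ with $F^{2i}\ge2\gamma_{k+1}$. Set $t_{k+1}=t_k+p_k+1$. If $p_k\ge1$, then $\gamma_{k+1}<1/2$, so $\sigma_{k+2}>0$. In round $t_k+i$, for $1\le i\le p_k$, let worker $k$ return
$$Z_k^\star-F^i\sigma_{k+1}u_kv_{k+2}^\top .$$
These matrices have rank one and satisfy Assumption 1. In round $t_{k+1}$, worker $k$ returns $Z_k^\star$. It remains to find the state of worker $k+1$ in that round.

Suppose $p_k\ge1$. Its target is $H_{k+1}^\star+\eta u_kv_{k+2}^\top$ with $\eta=F^{p_k}\sigma_{k+1}$. This matrix maps the $v_i$ to orthogonal vectors. The image of $v_{k+2}$ is the longest, because
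$$\eta^2+\sigma_{k+2}^2\ge\sigma_{k+1}^2\big(2\gamma_{k+1}+(1-\gamma_{k+1})^2\big)>\sigma_{k+1}^2 .$$
So the best fit has form (c).

Suppose $p_k=0$. If worker $k$ had form (a), then worker $k+1$ is still idle and has form (a). Otherwise its target is $H_k^\star-Z_{k,t_k}$. The best fit is $\mp Z_j^\star$ in case (b) and $Z_k^\star$ in case (c), and both have form (b).

Thus $G_{r,t_r}\ge\sigma_r>\epsilon$, and
$$L^\star>t_r=\sum_{k<r}(p_k+1)\ge\frac1{2\lambda}\sum_{j=2}^r\log\frac1{2\gamma_j}.$$

*Step 3 (Slow contraction).* Suppose $F\ge2/3$. Let $p$ be the largest integer with $F^p\ge1-F$, so that $p\ge2$. Put $t_k=(k-1)(p+1)$. We arrange that, at time $t_k$, workers $j<k$ hold $Z_j^\star$ and $G_{k,t_k}=\sigma_1$. This is true for $k=1$.

Given this state with $k<r$, put $D=\sigma_1u_kv_{k+1}^\top$. Worker $k$ returns $Z_k^\star-(-F)^iD$ in round $t_k+i$ for $1\le i\le p$, and then returns $Z_k^\star$. In round $t_k+i+1$, the best fit for worker $k+1$ is $Z_{k+1}^\star+(-F)^iD$. Let that worker return this fit when $i=1$, and return $Z_{k+1}^\star+(-1)^iD$ when $2\le i\le p$.

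All these matrices have rank one, and the outputs of worker $k$ contract by exactly $F$. For worker $k+1$, Assumption 1 reads
$$1-F^2\le F(F+F^2)\quad(i=2),\qquad 1-F^i\le F(1+F^i)\quad(3\le i\le p).$$
Both inequalities follow from $F^i\ge1-F$. So the required state holds at $t_{k+1}$, and
$$L^\star>t_r\ge\frac{r-1}\lambda\log\frac1{1-F}.$$

*Step 4 (Combine).* We have
$$\Lambda=r+\frac{\log(\sigma_1/\epsilon)}\lambda+\frac1\lambda\sum_{j=2}^r\log\frac1{2\gamma_j}+\frac{r-1}\lambda\log\frac{20}{1-F}.$$
By Steps 1 and 2, the first three terms sum to at most $4L^\star$. If $F\ge2/3$, then $20\le(1-F)^{-3}$, and Step 3 bounds the last term by $4L^\star$. If $F<2/3$, the last term is at most $r\log60/\log1.5\le11L^\star$. Hence $\Lambda\le15L^\star$. ∎

### C.4 Proof of Theorem 3

Since $S$ is invertible, it suffices to treat almost every $g=(g_1,\dots,g_r)$.

**Part 1: global convergence.**

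We run (3) for complex $g$, with $\top$ denoting the transpose *without conjugation*. Fix one real singular value decomposition of $H$. At the point $g^\star=(v_1,\dots,v_k)$, recursion (3) is stationary, with $x_{j,\ell}=v_j$ and $y_{j,\ell}=u_j$.

Say that a sequence of functions converges *geometrically* on an open set if, on each compact subset, the error is at most $Cq^\ell$ for some $C$ and some $q<1$.

*Claim.* For each $k\le r$ there is a connected open set $\Omega_k\subset(\mathbb C^d)^k$ that contains $g^\star$ and almost every real point, and on which the following hold for all $j\le k$.

- (i) For every $\ell\ge j$, we have $y_{j,\ell}^\top y_{j,\ell}\ne0$, and $x_{j,\ell},y_{j,\ell},Z_{j,\ell}$ are holomorphic.
- (ii) $x_{j,\ell}$ converges geometrically to a holomorphic $w_j$. Moreover $H^\top Hw_j=\sigma_j^2w_j$, $w_j^\top w_j\ne0$, and $w_i^\top w_j=0$ for $i<j$.
- (iii) Geometrically, $y_{j,\ell}\to Hw_j/\sigma_j$ and $Z_{j,\ell}\to HP_j$, where $P_j=w_jw_j^\top/(w_j^\top w_j)$.

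The claim is vacuous for $k=0$. Assume it for $k-1$, and work on the connected open set $U=\Omega_{k-1}\times\mathbb C^d$. On $U$, the functions $x_{k,\ell}$ and $y_{k,\ell}$ are holomorphic, because their definition involves no new division.

*Step 1 (The limiting iteration).* Let $P=\sum_{j<k}P_j$. By (ii), $P=P^\top=P^2$ and $P$ commutes with $H^\top H$. By (iii), $A_\ell\to A:=H(I-P)/\sigma_k$ geometrically. Hence, also geometrically,
$$N_\ell:=(A_\ell^\top A_\ell)^T\ \to\ N:=(H^\top H/\sigma_k^2)^T(I-P).$$

Let $\Pi_s$ be the spectral projector of $H^\top H$ for the eigenvalue $s^2$. If $s>\sigma_k$, every index $j$ with $\sigma_j=s$ is smaller than $k$. The corresponding $w_j$ are linearly independent by (ii), so they span the complex eigenspace. As $Pw_j=w_j$, we get $\Pi_s(I-P)=0$. Therefore, for $t\ge1$,
$$N^t=\Pi+\sum_{s<\sigma_k}(s/\sigma_k)^{2Tt}\,\Pi_s(I-P),\qquad\Pi:=\Pi_{\sigma_k}(I-P).$$

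*Step 2 (The limit of worker $k$).* We have $x_{k,\ell}=N_\ell x_{k,\ell-1}$, and Lemma 8 applies with constants that are uniform on compact subsets of $U$. Thus $x_{k,\ell}$ converges geometrically to some $w_k\in\operatorname{range}\Pi$, which is holomorphic by (B1).

It follows that $H^\top Hw_k=\sigma_k^2w_k$ and $Pw_k=0$. The second identity gives $w_j^\top w_k=0$ for $j<k$. Also $y_{k,\ell}\to Hw_k/\sigma_k$ geometrically, and so
$$f_\ell:=y_{k,\ell}^\top y_{k,\ell}\ \to\ f_\infty:=w_k^\top w_k .$$

*Step 3 (Removing the exceptional set).* At $g^\star$, all the $f_\ell$ and $f_\infty$ equal $1$. By (B2), the set $U'=\{g\in U:f_\infty(g)\ne0\}$ is open and connected.

By locally uniform convergence, each point of $U'$ has a neighborhood on which all but finitely many $f_\ell$ have no zero. So $V=U'\cap\bigcup_\ell\{f_\ell=0\}$ is locally the zero set of a finite product of holomorphic functions, and it misses $g^\star$. By (B2) again, $\Omega_k=U'\setminus V$ is open and connected.

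Applying (B3) on $U$ to $f_\infty$ and to each $f_\ell$ shows that $\Omega_k$ contains almost every real point. On a compact subset of $\Omega_k$, the $|f_\ell|$ are bounded below uniformly in $\ell$. Thus $Z_{k,\ell}\to HP_k$ geometrically, which proves the claim.

For real $g\in\Omega_r$, Lemma 6 applies. The vectors $w_k/\|w_k\|$ are real orthonormal eigenvectors of $H^\top H$ for $\sigma_1^2,\dots,\sigma_r^2$. They extend to a singular value decomposition in which $HP_k=Z_k^\star$. This proves Part 1.

**Part 2: the upper bound on the rate.**

Fix a real $g\in\Omega_r$. Use the decomposition just obtained, completed to orthonormal bases, as coordinates. We write $z(i)$ and $Z(i,h)$ for entries. For a sequence $z_\ell$, define its *rate* as $\rho(z_\ell)=\limsup\|z_\ell\|^{1/\ell}$. The rate of a sum is at most the larger rate, and the rate of a product is at most the product of the rates.

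Fix $\eta>0$ below the smallest positive singular value, and put
$$\mu_i=\max\{\sigma_i,\eta\}^{2T},\qquad\omega_{ih}=\min\{\mu_i/\mu_h,\ \mu_h/\mu_i\}.$$
Then $\omega_{ij}\omega_{jh}\le\omega_{ih}$. Call a matrix sequence *graded* if its $(i,h)$ entry has rate at most $\omega_{ih}$ for all $i,h$. Constant diagonal matrices are graded. So are sums, products and transposes of graded sequences.

Let $\vartheta_k=\max\{\omega_{ik}:\sigma_i\ne\sigma_k\}<1$. We prove by induction on $k$ that
$$\rho(x_{k,\ell}(i))\le\omega_{ik},\qquad\rho(y_{k,\ell}(i))\le\omega_{ik},\qquad\rho(Z_{k,\ell}(i,h))\le\omega_{ik}\omega_{kh},\tag{5}$$
$$\rho(Z_{k,\ell}-Z_k^\star)\le\vartheta_k.\tag{6}$$

*Proof of (5).* By (5) for the predecessors, $A_\ell$ is graded. Hence $\Delta_\ell=N_\ell-N$ is graded, and $\rho(\Delta_\ell)<1$ by Part 1. The matrix $N$ is diagonal, with $N(i,i)=0$ for $i<k$ and $N(i,i)=(\sigma_i/\sigma_k)^{2T}$ for $i\ge k$. In both cases $N(i,i)\le\omega_{ik}$.

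Fix $\tau\in(0,1)$, and set $\chi_\ell=\max_i|x_{k,\ell}(i)|\,\omega_{ik}^{-\tau\ell}$. Using $x_{k,\ell}=(N+\Delta_\ell)x_{k,\ell-1}$ and $\omega_{hk}/\omega_{ik}\le1/\omega_{ih}$, we get
$$\chi_\ell\le\Big(1+C\sum_{i,h}|\Delta_\ell(i,h)|\,\omega_{ih}^{-\tau\ell}\Big)\chi_{\ell-1},\qquad C=\max_h\omega_{hk}^{-1}.$$
A summand with $\omega_{ih}<1$ has rate at most $\omega_{ih}^{1-\tau}<1$. A summand with $\omega_{ih}=1$ has rate at most $\rho(\Delta_\ell)<1$. So the product of these factors converges, and $\chi_\ell$ is bounded.

Letting $\tau\uparrow1$ gives the bound on $x_{k,\ell}$. The bound on $y_{k,\ell}$ follows because $A_\ell(A_\ell^\top A_\ell)^{T-1}$ is graded. The bound on $Z_{k,\ell}$ follows from (3), whose denominator has a nonzero limit.

*Proof of (6).* Let $J=\{i:\sigma_i=\sigma_k\}$, and let $I_J$ be the coordinate projection onto $J$, on either side. Write $\simeq$ between two sequences whose difference has rate at most $\vartheta_k$. Consider
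$$E_\ell:=H_{k,\ell}-H_k^\star=-\sum_{j<k}(Z_{j,\ell-1}-Z_j^\star).$$
Every entry of $E_\ell$ whose row or column lies in $J$ has rate at most $\vartheta_k$. For the terms with $j\in J$, this follows from (6), since $\vartheta_j=\vartheta_k$. For $j\notin J$, that entry of $Z_j^\star$ is zero, and (5) bounds the rate by $\omega_{jk}\le\vartheta_k$.

Consequently $I_JA_\ell\simeq AI_J$ and $I_JA_\ell^\top\simeq A^\top I_J$. All the factors in (3) are bounded, so
$$I_Jx_{k,\ell}\simeq NI_Jx_{k,\ell-1},\qquad I_Jy_{k,\ell}\simeq A(A^\top A)^{T-1}I_Jx_{k,\ell-1}.$$
For $i\in J$, the entry $N(i,i)$ is $0$ or $1$. In the first case $x_{k,\ell}(i)\simeq0$. In the second case the increments of $x_{k,\ell}(i)$ have rate at most $\vartheta_k<1$, and summing their tail gives $x_{k,\ell}(i)\simeq w_k(i)$. Coordinates outside $J$ are covered by (5).

Thus $x_{k,\ell}\simeq w_k$ and $y_{k,\ell}\simeq Aw_k$, and (6) follows from (3). Letting $\eta\downarrow0$ gives $\vartheta_k\to q_k^{2T}$, which proves Part 2.

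**Part 3: exactness of the rate.**

Under Assumption 2, $w_k$ is a nonzero multiple of $v_k$ throughout $\Omega_r$. So one coordinate system serves for all $g$, and $N$ is constant. The proof of (5) then holds with every modulus replaced by its supremum over a compact subset of $\Omega_r$. We use rates in this uniform sense.

*The ratio $\sigma_{k+1}/\sigma_k$.* Suppose $\sigma_{k+1}>0$, and let $\omega=\omega_{k,k+1}$. By (5), row $k+1$ and column $k+1$ of $E_\ell$ have rate at most $\max_{j<k}\omega_{j,k+1}<\omega$. For $k=1$ they vanish. Following coordinate $k+1$ through (3) gives
$$x_{k,\ell}(k+1)=\omega\,x_{k,\ell-1}(k+1)+e_\ell,\qquad y_{k,\ell}(k+1)=\frac{\sigma_k}{\sigma_{k+1}}\,\omega\,x_{k,\ell-1}(k+1)+e_\ell',$$
where $e_\ell$ and $e_\ell'$ have rates below $\omega$. Hence $\omega^{-\ell}x_{k,\ell}(k+1)$ converges locally uniformly to a holomorphic function $\phi_k$ on $\Omega_r$.

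Replace $v_k$ in $g^\star$ by $v_k+tv_{k+1}$, with $t\ne0$ small. This point lies in $\Omega_r$, and there $E_\ell=0$ and $\phi_k=t\,\omega^{1-k}\ne0$. By (B3), $\phi_k\ne0$ at almost every real point. At such a point, (3) gives
$$\omega_{k,k+1}^{-\ell}\,Z_{k,\ell}(k+1,k)\to\psi_k\ne0.\tag{7}$$
So $\liminf G_{k,\ell}^{1/\ell}\ge(\sigma_{k+1}/\sigma_k)^{2T}$.

*The ratio $\sigma_k/\sigma_{k-1}$.* Let $k\ge2$ and $\omega'=\omega_{k-1,k}$. Column $k-1$ of $H_k^\star$ is zero, so
$$\sigma_k\,x_{k,\ell}(k-1)=\sum_iE_\ell(i,k-1)\,y_{k,\ell}(i).$$
We examine the terms of this sum.

- For $i<k$, the rate is below $\omega'$, because $\rho(E_\ell)<1$ and $\rho(y_{k,\ell}(i))\le\omega'$.
- For $i>k$, the rate is at most $\omega_{k-1,k+1}<\omega'$, by (5).
- For $i=k$, the predecessors $j<k-1$ contribute rate at most $\omega_{jk}<\omega'$.

What remains is $-Z_{k-1,\ell-1}(k,k-1)\,y_{k,\ell}(k)$. By (7) for $k-1$, it is asymptotic to a nonzero multiple of $(\omega')^\ell$. By (3), the same is true of $Z_{k,\ell}(k,k-1)$. Hence $\liminf G_{k,\ell}^{1/\ell}\ge(\sigma_k/\sigma_{k-1})^{2T}$. Together with Part 2, this completes the proof. ∎

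### C.5 Proof of Theorem 4

Rescale so that $\sigma_1=1$, and use singular vector coordinates.

*Step 1 (Initialization).* A standard Gaussian vector $a$ and a unit vector $e$ satisfy $\Pr(|e^\top a|<t\|a\|)\le t\sqrt d$. Apply this with $e=Sv_k/\|Sv_k\|$ and take a union bound. With probability at least $1-\delta$,
$$\|g_k\|\le(\kappa_Xr\sqrt d/\delta)\,|g_k(k)|\quad\text{for all }k\le r .$$
We work on this event. Put $M=16\kappa\kappa_Xr\sqrt d/\delta$ and $\theta=e^{-\gamma T/2}$. The hypothesis on $T$ gives $T\ge2$ and
$$\theta\le\frac{\gamma}{10^4\kappa^2M}.\tag{8}$$

*Step 2 (The invariant).* For a vector $z$ belonging to worker $k$, define
$$\alpha(z)=\frac{\|I_{<k}z\|}{|z(k)|},\qquad\beta(z)=\frac{\|I_{>k}z\|}{|z(k)|},$$
where $I_{<k}$ and $I_{>k}$ are coordinate projections. Write $\varepsilon=\theta^{\ell-k+1}$ and $s=1/\sigma_k\in[1,\kappa]$. We prove by induction on $\ell$ that, for every active worker $k$,
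$$\alpha(z)\le16s\varepsilon,\qquad\beta(z)\le\varepsilon\qquad\text{for }z\in\{y_{k,\ell},x_{k,\ell}\},\tag{9}$$
$$G_{k,\ell}\le40\varepsilon,\qquad\|I_{>k}Z_{k,\ell}\|,\ \|Z_{k,\ell}I_{>k}\|\le2\varepsilon,\qquad\|I_{>k}Z_{k,\ell}I_{>k}\|\le2\varepsilon^2.\tag{10}$$

Let $E=H_{k,\ell}-H_k^\star$. We have $\sum_{j<k}\theta^{\ell-j}\le2\varepsilon$ and $\sum_{j<k}\theta^{2(\ell-j)}\le2\varepsilon^2$. So (10) for the predecessors yields
$$\|E\|\le80\varepsilon,\qquad\|I_{\ge k}E\|,\ \|EI_{\ge k}\|\le4\varepsilon,\qquad\|I_{\ge k}EI_{\ge k}\|\le4\varepsilon^2.\tag{11}$$
The last bound is quadratic in $\varepsilon$. This is what prevents errors from compounding across workers.

*Step 3 (One multiplication).* Round $\ell$ produces vectors $z_0=x_{k,\ell-1},z_1,\dots,z_{2T}$ by multiplying alternately by $s(H_k^\star+E)$ and its transpose. Thus $z_{2T-1}=y_{k,\ell}$ and $z_{2T}=x_{k,\ell}$. Write $\alpha_t=\alpha(z_t)$, $\beta_t=\beta(z_t)$ and
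$$\xi_t=4s\varepsilon\alpha_t+4s\varepsilon^2(1+\beta_t).$$

By (11), the contribution of $E$ to the coordinates $i\ge k$ of $z_{t+1}$ has norm at most $\xi_t|z_t(k)|$. Its contribution to the coordinates $i<k$ has norm at most $s\varepsilon(80\alpha_t+4(1+\beta_t))|z_t(k)|$. The matrix $sH_k^\star$ annihilates the coordinates $i<k$, preserves coordinate $k$, and multiplies the others by at most $1-\gamma$.

Hence $|z_{t+1}(k)/z_t(k)-1|\le\xi_t$. If $\xi_t\le\gamma/4$, then $z_{t+1}(k)\ne0$ and
$$\alpha_{t+1}\le160s\varepsilon\alpha_t+8s\varepsilon(1+\beta_t),\qquad\beta_{t+1}\le(1-\gamma/2)\beta_t+2\xi_t.\tag{12}$$

*Step 4 (One round).* Put $B=M\varepsilon/\theta$, so that $16\kappa\varepsilon\le B\le M$. We have $\alpha_0,\beta_0\le B$. This follows from Step 1 if $\ell=k$, and from (9) otherwise.

Suppose $\alpha_t,\beta_t\le B$. By (8),
$$\xi_t\le12\kappa\varepsilon B\le\tfrac\gamma4\min\{1,B\}.$$
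Then (12) gives $\beta_{t+1}\le B$ and $\alpha_{t+1}\le8\kappa\varepsilon+168\kappa\varepsilon B\le B$. So these bounds hold throughout the round.

For $t\ge1$ we therefore have $\alpha_t\le176\kappa M\varepsilon$, and by (8),
$$\xi_t\le712\kappa^2M\varepsilon^2\le\gamma\varepsilon/8 .$$
Iterating (12) from $t=1$ gives $\beta_t\le(1-\gamma/2)^{t-1}B+\varepsilon/2$. For $t\ge2T-2$, the first term is at most $8\theta^2B=8M\theta\varepsilon\le\varepsilon/2$, so $\beta_t\le\varepsilon$.

Also $160\alpha_t\le4$ for $t\ge1$, by (8). Applying (12) once more gives $\alpha_t\le16s\varepsilon$ for $t\ge2T-1$. This proves (9).

*Step 5 (The matrix error).* Let $\hat y$ and $\hat x$ be $y_{k,\ell}$ and $x_{k,\ell}$ scaled to have $k$-th coordinate $1$. By (9), they lie within $\nu=17s\varepsilon$ of $u_k$ and $v_k$. By (8), $\nu^2\le\varepsilon/2$. From (3),
$$Z_{k,\ell}=\sigma_k\zeta\,\hat y\hat x^\top,\qquad\zeta=\frac{x_{k,\ell}(k)}{y_{k,\ell}(k)\,\|\hat y\|^2}.$$
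Since $1\le\|\hat y\|^2\le1+\nu^2$, we have $|\zeta-1|\le\xi_{2T-1}+\nu^2\le\varepsilon$. Therefore
$$G_{k,\ell}\le\sigma_k\big(\varepsilon\|\hat y\|\|\hat x\|+2\nu+\nu^2\big)\le37\varepsilon .$$
The other bounds in (10) follow from $\|I_{>k}\hat y\|,\|I_{>k}\hat x\|\le\varepsilon$ and $\sigma_k\zeta\sqrt{1+\nu^2}\le2$. This closes the induction. Every $y_{k,\ell}$ is nonzero, so Lemma 6 identifies these iterates with those of parallel ALS. ∎

### C.6 Proof of Corollary 5

We have $H=W^\star S+\mathcal EO^\top$, where $\mathcal EO^\top$ is an $m\times d$ matrix with independent $\mathcal N(0,\varsigma^2)$ entries. So $H$ has full rank almost surely, and Theorem 3 applies conditionally on $\mathcal E$.

The limit $\hat H=\sum_{k\le r}Z_k^\star$ is a best rank-$r$ approximation of $H$ in spectral norm. Hence $\|\hat H-W^\star S\|\le2\|\mathcal EO^\top\|$. This difference has rank at most $2r$, so its Frobenius norm is at most $2\sqrt{2r}\,\|\mathcal EO^\top\|$.

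Finally, $\sum_kb_{k,L}a_{k,L}^\top S=\sum_kZ_{k,L}$ lies within $\sum_kG_{k,L}$ of $\hat H$, and $\sigma_{\min}(S)=\sigma_{\min}(X)$. The bound now follows from (B4). ∎
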